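# Stability Analysis of Ternary ECOC with Arbitrary Base Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for error correcting output codes (ECOC) are usually inherited from the binary learners. We prove that the zeros of a ternary coding matrix can supply stability by themselves. Consider k classes, m i.i.d. examples, a fixed matrix and loss-based decoding. Let τ be the largest probability that a given class and two random labels occur in a common column. For arbitrary symmetric base learners, replacing one training example changes the 0–1 loss at a test point with probability O(√(τ log k) + (log k)/√m). The same rate bounds the mean squared error of leave-one-out for the classifier trained on m − 1 examples. The term √(τ log k) is optimal in the worst case. With equiprobable classes and m ≥ k log k, one-versus-one has worst-case stability Θ(√((log k)/k)), whereas the one-versus-two code can have stability 1/2. For equiprobable classes we also construct codes with polylogarithmically many columns whose bound tends to zero as k grows.

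**Keywords:** Error correcting output codes (ECOC) · Ternary codes · Hypothesis stability · Leave-one-out error

## 1 Introduction

A classification problem with many classes is often solved by combining binary classifiers. In the ECOC framework of Dietterich and Bakiri [1], each column of a coding matrix specifies one binary problem. Allwein et al. [2] allowed zero entries, which exclude a class from a column. This brought one-versus-one (OVO) into the framework. A basic question is which property of the matrix makes the resulting classifier reliable.

Xue et al. [3] approached this question through stability. Starting from an inequality in Passerini et al. [4], they bounded the pointwise hypothesis stability of binary ECOC kernel machines by a count of support vectors. They proposed this count for model selection and code design, and left open the treatment of the examples that a ternary column ignores.

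Such bounds rely on the base learner. Bousquet and Elisseeff [5] proved uniform stability for support vector machines (SVMs), with a parameter proportional to the cost C. Nguyen-Cung and Nguyen [6] recently removed the logarithmic factor from the generalization bound for uniformly stable algorithms. Rogers and Wagner [7] and Devroye and Wagner [8] obtained distribution-free leave-one-out guarantees for local rules and potential function rules. Kearns and Ron [9] gave examples in which leave-one-out fails without stability.

On the other hand, Soloff et al. [10] stabilized an arbitrary multiclass learner by bagging it and replacing the argmax with a set of labels. Their guarantee holds for every dataset and any number of classes, but it concerns a modified, set-valued classifier. Stable scores do not settle the case of ordinary decoding: the winner of a transitive OVO tournament leads by only one vote.

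In this paper we show that the ignored examples can make ordinary ECOC stable, whatever the base learners are. The relevant property of the matrix is its *triple density* τ. A code must cover all pairs of classes to distinguish them, and it is stable if it covers few triples. Our results are as follows.

- The replace-one hypothesis stability of the 0–1 loss is O(√(τ log k) + (log k)/√m) for every distribution and all symmetric base learners (Theorem 1).
- The first term is sharp in the worst case over codes and learners, and it is sharp for OVO with equiprobable classes (Theorem 2).
- Sparsity does not suffice. With equiprobable classes and linear decoding, every a-versus-b code other than OVO is unstable for some learners (Theorem 3).
- Leave-one-out has mean squared error of the order in Theorem 1. This holds at every m for the classifier trained on m − 1 examples, and on average over nearby sample sizes for the full-sample classifier (Theorem 4).
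- When no class is too frequent, affine planes give nearly the smallest τ possible at a given code length (Theorem 5).

The upper bounds are informative when the number of classes is large. We know of no earlier guarantee of this kind for unmodified ECOC decoding.

The proof draws on the analysis of Boolean functions. Kane [11] bounded the sensitivity of an intersection of halfspaces by a telescoping argument. Diakonikolas et al. [12] studied a single polynomial threshold function through the signs of its discrete derivatives, and Kim et al. [13] applied this to sparse quadratics. The optimal order for a single polynomial of given degree was recently obtained in [14]. A correct ECOC decision is an intersection of k − 1 nonlinear threshold conditions, and Theorem 3 shows that low degree cannot control it. We combine the ideas of [11, 12] with a moment inequality of Chatterjee [15].

Section 2 fixes the setting. Section 3 proves the stability theorem and the lower bounds. Section 4 treats model selection and code design, and Sect. 5 concludes.

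## 2 ECOC with Arbitrary Base Learners

### 2.1 ECOC

Let $M\in\{-1,0,1\}^{k\times l}$, $k\ge2$, be a coding matrix with no constant column, chosen independently of the training set. The support of column $s$ is $B_s=\{q:M_{qs}\ne0\}$. We call $M$ *separating* if every two rows have opposite signs in some column.

Given binary classifiers $f_1,\dots,f_l$, loss-based decoding [2] selects the class that minimizes

$$d_q(x)=\sum_{s=1}^l L(M_{qs}f_s(x)).\tag{1}$$

The function $L:\mathbb R\to\mathbb R$ is arbitrary. Hamming decoding uses $L(t)=(1-\operatorname{sgn}t)/2$, where $\operatorname{sgn}0=0$. For OVO it is the usual vote. Linear decoding uses $L(t)=-t$, and so maximizes the *score* $\sum_sM_{qs}f_s(x)$.

### 2.2 Base Learners

The training set $S=(z_1,\dots,z_m)$ consists of independent examples $z_i=(x_i,y_i)$ from an arbitrary distribution. The class probabilities are $\pi_1,\dots,\pi_k$, and $\pi_{\max}$ is the largest.

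Our only assumption, apart from measurability, is that $f_s$ is a real-valued function determined by the multiset of examples with labels in $B_s$. We call such learners *symmetric*. Different columns may use different algorithms, and each may tune its parameters on its own data. Random seeds independent of the data are handled by conditioning on them.

## 3 Hypothesis Stability of Ternary ECOC

### 3.1 Hypothesis Stability

For $z=(x,y)$, the margin and the loss of the classifier trained on $S$ are

$$g(S,z)=\min_{q\ne y}\,[d_q(x)-d_y(x)],\qquad \ell(S,z)=\mathbf 1\{g(S,z)\le0\}.\tag{2}$$

Thus ties count as errors. The risk is $R(S)=\mathbb E_z\ell(S,z)$. We write $S^{\setminus i}$ for $S$ without $z_i$, and $S^{i,u}$ for $S$ with $z_i$ replaced by $u$.

**Definition 1 (Hypothesis Stability).** For fresh independent examples $u$ and $z$, put

$$\beta_m=\mathbb P\{\ell(S,z)\ne\ell(S^{m,u},z)\}.\tag{3}$$

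The leave-one-out error is $R_{\rm loo}=\frac1m\sum_i\ell(S^{\setminus i},z_i)$. We measure its accuracy by

$$e_m=\mathbb E\big(R_{\rm loo}-R(S^{\setminus m})\big)^2,\qquad e_m^*=\mathbb E\big(R_{\rm loo}-R(S)\big)^2.\tag{4}$$

### 3.2 Triple Density

**Definition 2 (Triple Density).** For independent labels $Y,Y'$ with law $\pi$, put

$$\tau=\max_q\ \mathbb P\big\{\{q,Y,Y'\}\subseteq B_s\text{ for some }s\big\}.\tag{5}$$

This number depends only on $\pi$ and the positions of the zeros. Every binary code has $\tau=1$. For OVO, the event in (5) requires $Y=q$, $Y'=q$ or $Y=Y'$, so $\tau\le3\pi_{\max}$.

### 3.3 The Stability Theorem

We need three lemmas. A pair $(S,S')$ is *exchangeable* if it has the same law as $(S',S)$. For a real function $h$, define its drift by

$$D_h(S)=\mathbb E\big[\operatorname{sgn}(h(S')-h(S))\mid S\big].\tag{6}$$

The first lemma adapts Kane's argument [11]. The drift takes the place of his monotonicity assumption.

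**Lemma 1.** Let $(S,S')$ be exchangeable, and let $U=\bigcup_{j=1}^K\{h_j\le0\}$. Then

$$\mathbb P\{S\in U,\ S'\notin U\}\le\mathbb E\max_j|D_{h_j}(S)|.\tag{7}$$

**Proof.** Put $U_j=\bigcup_{i\le j}\{h_i\le0\}$, $U_0=\emptyset$, $A_j=U_j\setminus U_{j-1}$ and $w_j=\mathbb P\{S\in U_j,S'\notin U_j\}$. By exchangeability,

$$w_j-w_{j-1}=\mathbb P\{S\in A_j,S'\notin U_j\}-\mathbb P\{S\in A_j,S'\in U_{j-1}\}.$$

Split $\mathbb E[\mathbf 1_{A_j}(S)\operatorname{sgn}(h_j(S')-h_j(S))]$ according to the position of $S'$. If $S'\notin U_j$, the sign is $+1$. The part with $S'\in A_j$ contributes zero, by antisymmetry. If $S'\in U_{j-1}$, the sign is at least $-1$. Hence

$$w_j-w_{j-1}\le\mathbb E[\mathbf 1_{A_j}(S)D_{h_j}(S)].$$

The sets $A_j$ are disjoint, so summing over $j$ gives (7). ∎

The second lemma is a case of Chatterjee's inequality [15]. We include its short proof.

**Lemma 2.** Let $(S,S')$ be exchangeable, $D=D_h(S)$, $D'=D_h(S')$ and $V=\frac12\mathbb E[\,|D-D'|\mid S]$. For every integer $p\ge1$,

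$$\|D\|_{2p}^2\le(2p-1)\|V\|_p.\tag{8}$$

**Proof.** Write $\phi=\operatorname{sgn}(h(S')-h(S))$. Antisymmetry gives

$$\mathbb ED^{2p}=\mathbb E[D^{2p-1}\phi]=\tfrac12\mathbb E[(D^{2p-1}-D'^{\,2p-1})\phi].$$

Since $t^{2p-2}$ is convex,

$$|a^{2p-1}-b^{2p-1}|\le\tfrac{2p-1}2(a^{2p-2}+b^{2p-2})|a-b|.$$

Exchangeability and Hölder's inequality now yield

$$\mathbb ED^{2p}\le(2p-1)\mathbb E[D^{2p-2}V]\le(2p-1)\|D\|_{2p}^{2p-2}\|V\|_p.\qquad∎$$

The coding matrix enters through the third lemma. One replacement may change the outputs by any amount. However, it rarely affects the direction in which a second replacement moves $d_q-d_y$.

**Lemma 3.** Fix $(x,y)$ and $q\ne y$, and let $h(S)=d_q(x)-d_y(x)$. Let $S'=S^{I,u}$, where $I$ is a uniform index and $u$ is a fresh example. For every integer $p\ge1$,

$$\|D_h(S)\|_{2p}\le4\sqrt{p(\tau+p/m)}.\tag{9}$$

**Proof.** We may assume $m\ge2$, since $|D_h|\le1$. Let $J$ be the set of columns whose support contains $q$ or $y$. Every other column contributes $L(0)-L(0)=0$ to $h$. Thus $h=\sum_{s\in J}h_s$, where $h_s$ depends only on the examples with labels in $B_s$.

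Write $c\sim c'$ if $c,c'\in B_s$ for some $s\in J$. By (5), $\mathbb P\{Y\sim Y'\}\le2\tau$. Call two sets of labels *linked* if $c\sim c'$ for some $c$ in the first and some $c'$ in the second. Let $y_u,y_v$ be the labels of fresh examples $u,v$, and define

$$H(c,c')=\mathbb P\big\{\{c,y_u\}\text{ and }\{c',y_v\}\text{ are linked}\big\}.$$

Then $H$ is symmetric, $0\le H\le1$, and $\mathbb EH(Y,Y')\le8\tau$.

By definition,

$$D_h(S)=\frac1m\sum_{j=1}^m\mathbb E_v\operatorname{sgn}\big(h(S^{j,v})-h(S)\big).$$

Fix $i,u,v$ and $j\ne i$. The increment $h(S^{j,v})-h(S)$ involves only those columns of $J$ whose support meets $\{y_j,y_v\}$. Suppose that $\{y_i,y_u\}$ and $\{y_j,y_v\}$ are not linked. Then all these columns ignore both $z_i$ and $u$, so the increment is the same at $S$ and at $S^{i,u}$. In the remaining cases, including $j=i$, its sign changes by at most 2. Averaging over $i$ and $u$, the variable of Lemma 2 satisfies

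$$V\le\frac1m+W,\qquad W=\frac1{m(m-1)}\sum_{i\ne j}H(y_i,y_j).\tag{10}$$

Put $r=\lfloor m/2\rfloor\ge m/3$, $H_t=H(y_{2t-1},y_{2t})$ and $Z=\sum_{t=1}^rH_t$. As in Hoeffding [16], $W$ is the average of $Z/r$ over all permutations of the sample. Hence $\|W\|_p\le\|Z\|_p/r$.

Let $a=\mathbb EZ\le8\tau r$. The $H_t$ are independent and lie in $[0,1]$, so

$$\mathbb EZ^p\le\sum_t\mathbb EH_t\cdot\mathbb E(1+Z-H_t)^{p-1}\le a\,\mathbb E(1+Z)^{p-1}.$$

Induction on $p$ gives $\|Z\|_p\le a+p-1$. Therefore $\|V\|_p\le8\tau+3p/m$, and (9) follows from (8). ∎

**Theorem 1.** Let $p=\lceil\ln k\rceil$ and

$$\Delta_m=14\sqrt{p(\tau+p/m)}.\tag{11}$$

For every distribution, every decoder (1), all symmetric base learners and every fixed test example $z$,

$$\mathbb P\{\ell(S,z)\ne\ell(S^{m,u},z)\}\le\Delta_m.\tag{12}$$

In particular, $\beta_m\le\Delta_m$.

**Proof.** By symmetry we may replace a uniformly chosen example instead of the last one. For $z=(x,y)$, an error occurs exactly when one of the functions $h_q=d_q(x)-d_y(x)$, $q\ne y$, is nonpositive. By exchangeability and Lemmas 1 and 3, the left side of (12) is at most

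$$2\,\mathbb E\max_q|D_{h_q}|\le2k^{1/(2p)}\max_q\|D_{h_q}\|_{2p}\le8\sqrt e\,\sqrt{p(\tau+p/m)}\le\Delta_m.\qquad∎$$

**Remark.** For OVO with $\pi_{\max}=O(1/k)$ and $m\ge k\ln k$, we obtain $\beta_m=O(\sqrt{(\ln k)/k})$. The proof also covers a fixed tie-breaking order, because Lemma 1 remains true when some of the inequalities $h_j\le0$ are strict. The theorem controls whether the prediction is correct. It does not control which wrong label is predicted.

### 3.4 Lower Bounds

In both constructions below the classes are equiprobable and $x=y$, so every machine can read the test label from its input. The first construction uses random halfspaces, as Kane's lower bound does [11].

**Theorem 2.** There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $k$ be a multiple of $3n$, and let $m\ge2$. There is a separating code with $1/(3n)\le\tau\le1/n$ such that each of $\beta_m,e_m,e_m^*$ is at least

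$$c\min\{1,\sqrt{\tau\ln k}\}\tag{13}$$

for some base learners with outputs in $\{-1,0,1\}$. This holds for both Hamming and linear decoding. When $k=3n$, the code can be taken to be OVO.

**Proof.** The two decoders agree on outputs in $\{-1,0,1\}$, so we work with scores.

*The code.* Split the classes into equal groups $G_1,\dots,G_{3n}$. For every $t$ and $q\notin G_t$, include a column $(q,t)$ with $+1$ at $q$ and $-1$ on $G_t$. Also include the OVO column of each pair within a group. The code is separating. The triple $\{q,Y,Y'\}$ is covered whenever $Y,Y'$ share a group. Otherwise it can be covered only if one of them is in the group of $q$. Hence $1/(3n)\le\tau\le1/n$.

*A threshold.* Let $X$ be a sum of $n$ independent uniform signs. Let $T$ be the largest integer with the parity of $n$ that does not exceed $c_1\min\{n,\sqrt{n\ln k}\}$. Put $P=\mathbb P\{|X|\ge T-2\}$ and $N=\lceil1/(2P)\rceil$.

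We use the standard bound $\mathbb P\{X\ge t\}\ge c_2e^{-c_3t^2/n}$ for $0\le t\le n/4$. It gives $P\ge c_2k^{-1/2}$ when $c_1$ is a small enough constant. For large $n_0$ we therefore have $4\le T\le n/2$ and $N\le k/6$.

The ratio $\mathbb P\{X=t+2\}/\mathbb P\{X=t\}$ equals $(n-t)/(n+t+2)$. It is at least $1/3$ for $t=T-2$, and at most $1-T/n$ for $t\ge T$. Thus

$$P\le(3+n/T)\,\mathbb P\{|X|=T\}\le(3n/T)\,\mathbb P\{|X|=T\}.\tag{14}$$

*The learners.* Call $G_1,\dots,G_n$ the input groups. For $t\le n$, let $\omega_t=1$ if $G_t$ has an even number of training examples, and $\omega_t=-1$ otherwise. Choose distinct classes $q_j,q_j'$, $j\le N$, from the next $n$ groups. Choose signs $\sigma_{jt}$ and put $X_j=\sum_{t\le n}\sigma_{jt}\omega_t$.

If the test label $y$ is outside the input groups, every machine outputs $M_{ys}$. By separation, the prediction is then correct. Otherwise the outputs are as follows.

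- For $t\le n$, column $(q_j,t)$ outputs $\sigma_{jt}\omega_t$ and column $(q_j',t)$ outputs $-\sigma_{jt}\omega_t$.
- For $2n<t\le2n+T$, column $(y,t)$ outputs 1.
- All other columns output 0.

Every machine uses only its own data. When $k=3n$, the columns named in the first two items correspond to distinct pairs of classes, so the construction also works in OVO.

Class $y$ scores $T$, the classes $q_j,q_j'$ score $\pm X_j$, and every other class scores at most 0. So a label in an input group is misclassified exactly when $\max_j|X_j|\ge T$.

*A sensitive event.* Draw the $\sigma_{jt}$ independently and uniformly. The products $\sigma_{jt}\omega_t$ are then independent uniform signs, independent of $S$. Let $E$ be the event that one $|X_j|$ equals $T$ and all the others are at most $T-4$. By (14) and $(N-1)P\le1/2$,

$$\mathbb P(E)=N\,\mathbb P\{|X|=T\}(1-P)^{N-1}\ge\frac T{12n}.\tag{15}$$

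On $E$, take this $j$ and let $A$ be the union of the input groups with $\sigma_{jt}\omega_t=\operatorname{sgn}X_j$. It comprises at least half of the input groups. Adding or removing one example with label in $A$ makes every $|X_i|$ at most $T-2$, and so makes all predictions correct. Moreover, $E$ and $A$ are independent of $S$.

Condition on $E$ and on $y_m$ lying outside the input groups. This event has probability $\frac23\mathbb P(E)$. Replacing $z_m$ by $u$ changes the loss if $y_u\in A$ and the test label is in an input group. The conditional probability of this is at least $\frac16\cdot\frac13$.

Under the same conditioning, $R(S)=R(S^{\setminus m})=1/3$. A leave-one-out error can occur only at a label in an input group outside $A$, so the conditional mean of $R_{\rm loo}$ is at most $1/6$. By Jensen's inequality, both conditional mean squared errors are at least $1/36$.

Hence each of $\beta_m,e_m,e_m^*$ has average at least $\mathbb P(E)/54$ over $\sigma$. For each of them some $\sigma$ attains at least the average, and (15) gives (13). ∎

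One might expect OVO to be stable simply because each class occurs in few columns. The next theorem rules this out. The *a-versus-b code* has as columns all vectors with $a$ entries $+1$, $b$ entries $-1$ and zeros elsewhere. Each class occurs in a fraction $(a+b)/k$ of them.

**Theorem 3.** Let $a,b\ge1$ and $3\le a+b\le k$, with $k$ even. For the a-versus-b code with equiprobable classes and linear decoding, there are real-valued base learners such that $\beta_m=1/2$ and $e_m,e_m^*\ge1/8$ for every $m\ge2$.

**Proof.** Fix classes $c\ne c'$ and a third class $q$. Some column has $+1$ at $c$, $-1$ at $q$ and a nonzero entry at $c'$. Exchanging its entries at $c$ and $q$ gives another column. Their difference is $2(\mathbf e_c-\mathbf e_q)$, where $\mathbf e_c$ is a coordinate vector. The same argument applies to $c'$. So the columns whose support contains $c$ and $c'$ span every vector with coordinate sum zero.

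Consequently, up to a common shift of all scores, we can add to the score vector any function of $x$ and the data of classes $c,c'$. To do so, we center the function, expand it in these columns, and add each coefficient to the output of the corresponding machine.

Let $I$ consist of $k/2$ classes. Let $v_c\in\{0,1\}$ be the parity of the number of examples of class $c$, and put $W=\sum_{c\in I}v_c$. For test label $y$, choose distinct classes $q_j\ne y$ for $0\le j\le\lfloor k/4\rfloor$. Prescribe the scores

$$0\ \text{ for }y,\qquad\tfrac12-(W-2j)^2\ \text{ for }q_j,\qquad-1\ \text{ for all other classes}.$$

This vector is a sum of terms that each involve at most two of the $v_c$, so it can be realized. An error occurs exactly when $W$ is even, that is, when the number of examples with labels in $I$ is even.

A replacement changes this parity with probability $1/2$, so $\beta_m=1/2$. The variables $m|R_{\rm loo}-R(S)|$ and $m|R_{\rm loo}-R(S^{\setminus m})|$ have laws $\mathrm{Bin}(m,\frac12)$ and $\mathrm{Bin}(m-1,\frac12)$. Hence $e_m^*=(m+1)/(4m)$ and $e_m=(m-1)/(4m)$. ∎

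## 4 Application of Hypothesis Stability

### 4.1 Model Selection

Theorem 1 justifies leave-one-out for codes of small triple density. Part (a) below uses the classical covariance argument of [7, 8].

**Theorem 4.** Under the assumptions of Theorem 1, the following hold for every $m\ge2$.

(a) $e_m\le\frac1{2m}+6\Delta_{m-1}$.

(b) The average of $e_n^*$ over $n=m+1,\dots,m+\lceil\sqrt m\,\rceil$ is at most $C_0\Delta_m$, where $C_0$ is an absolute constant.

**Proof.** Put $\xi_i=\ell(S^{\setminus i},z_i)-R(S^{\setminus i})$ and $\bar R=\frac1m\sum_iR(S^{\setminus i})$. Given the other examples, $\xi_i$ has mean zero and variance at most $1/4$. For $j\ne i$, let $\xi_i'$ be $\xi_i$ with $z_j$ replaced by an independent copy. Then $\mathbb E\xi_i'\xi_j=0$, so

$$|\mathbb E\xi_i\xi_j|\le\mathbb E|\xi_i-\xi_i'|\le2\beta_{m-1}.$$

It follows that

$$\mathbb E(R_{\rm loo}-\bar R)^2\le\frac1{4m}+2\Delta_{m-1}.\tag{16}$$

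For $i<m$, the multisets $S^{\setminus i}$ and $S^{\setminus m}$ differ by one replacement. Thus $\mathbb E(\bar R-R(S^{\setminus m}))^2\le\Delta_{m-1}$. Together with (16), this proves (a).

For (b), let $\gamma_n$ be the probability that adding a fresh example to a sample of size $n$ changes the loss at a fresh test example. At sample size $n$ we have $\mathbb E(\bar R-R(S))^2\le\gamma_{n-1}$. By (16),

$$e_n^*\le\frac1{2n}+4\Delta_{n-1}+2\gamma_{n-1}.\tag{17}$$

Introduce a dummy training label of probability $1/2$, which every column ignores and which is never predicted. This does not increase $\tau$, and the proof of Theorem 1 is unchanged. Apply that theorem at sample size $2m+1$.

With probability $1/2$, exactly one of the old and new examples is a dummy. The replacement is then an insertion or a deletion. Independently, the number of genuine examples among the other $2m$ is $N\sim\mathrm{Bin}(2m,\frac12)$. Therefore $\mathbb E\gamma_N\le2\Delta_{2m+1}\le2\Delta_m$.

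For $m\le n<m+\lceil\sqrt m\,\rceil$ we have $\mathbb P\{N=n\}\ge c_4/\sqrt m$, with an absolute constant $c_4>0$. The average of these $\gamma_n$ is thus $O(\Delta_m)$, and (17) gives (b). ∎

**Remark.** The averaging in (b) cannot be removed, because learners can detect the sample size. In OVO, the columns containing a given class span all vectors with coordinate sum zero. As in Theorem 3, we can therefore give the true class score 0, one rival score $|S|-m+\frac12$, and all other classes score $-1$. At size exactly $m$, this gives $R_{\rm loo}=0$ and $R(S)=1$.

Now suppose that $K$ configurations of codes and learners are fixed in advance, each with triple density at most $\tau$. Choose the one with the smallest $R_{\rm loo}$. By (a), its risk $R(S^{\setminus m})$ exceeds the best of the $K$ such risks by at most $2\sqrt{K(1/(2m)+6\Delta_{m-1})}$ in expectation.

For kernel machines, a one-sided bound needs no leave-one-out retraining. Let $f_s=\sum_i\alpha_i^sM_{y_is}K^s(x_i,\cdot)$ be an SVM without offset, with its kernel and cost fixed in advance. Set $\alpha_i^s=0$ for ignored examples, as proposed in [3]. For linear decoding, define

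$$\widehat R=\frac1m\sum_{i=1}^m\mathbf 1\Big\{g(S,z_i)\le2\sum_s\alpha_i^sK^s(x_i,x_i)\Big\}.\tag{18}$$

**Corollary 1.** For all kernels and costs, bound (a) of Theorem 4 holds for $\mathbb E(R(S^{\setminus m})-\widehat R)_+^2$, and bound (b) holds for $\mathbb E(R(S)-\widehat R)_+^2$.

**Proof.** If $y_i\in B_s$, removing $z_i$ changes $f_s(x_i)$ by at most $\alpha_i^sK^s(x_i,x_i)$ ([4]; Lemma 1 of [3]). If $y_i\notin B_s$, it does not change $f_s$. So the margin changes by at most the threshold in (18), and $R_{\rm loo}\le\widehat R$. ∎

The convention $\alpha_i^s=0$ is thus correct for an elementary reason. Its further value is that, when $\Delta_m$ is small, the same zeros make $\widehat R$ a reliable upper estimate on a single sample.

### 4.2 Design of Stable Coding Matrices

OVO has $k(k-1)/2$ columns. We now ask how much stability a shorter separating code can guarantee.

**Theorem 5.** Fix the class probabilities $\pi$.

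(a) Let $r$ be a prime with $\pi_{\max}\le r^{-2}$. There is a separating code with at most $(r^2+r)\lceil\log_2k\rceil$ columns and $\tau\le3/r$.

(b) Every separating code with $l$ columns has $\tau\ge2/(3\sqrt l)$.

(c) For every separating code with linear decoding, there are base learners and a distribution with class probabilities $\pi$ such that $\beta_m\ge\frac12\max_s\pi(B_s)\ge1/(2\sqrt l)$ for all $m$.

**Proof.** (a) Assign the classes one at a time to the points of the affine plane $\mathbb F_r^2$, always choosing a point of least current probability. Each point receives probability at most $r^{-2}+\pi_{\max}\le2/r^2$.

Take a binary code with distinct rows and length $\lceil\log_2k\rceil$. For each of the $r^2+r$ lines, make a copy of this code in which all classes off the line have zero entries. Concatenate the copies and discard constant columns. Any two classes lie on a common line, so the result is separating.

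Fix $q$. The label $Y$ occupies the point of $q$ with probability at most $2/r^2$. Otherwise, the event in (5) requires $Y'$ to lie on the unique line through their two points, which has probability at most $2/r$. Hence $\tau\le2/r^2+2/r\le3/r$.

(b) Let $\rho$ be the largest $\pi(B_s)$ among the columns whose support contains $Y$ and $Y'$. Such a column exists by separation. For $t\ge0$,

$$\mathbb P\{\rho\le t\}\le\sum_{s:\,\pi(B_s)\le t}\pi(B_s)^2\le lt^2.$$

Averaging over $q\sim\pi$ in (5) gives $\tau\ge\mathbb E\rho\ge\int_0^{1/\sqrt l}(1-lt^2)\,dt=2/(3\sqrt l)$.

(c) Let column $s$ maximize $\pi(B_s)$. Separation gives $\sum_t\pi(B_t)^2\ge1$, so $\pi(B_s)\ge1/\sqrt l$. Let $x=(y,\zeta)$, where $\zeta$ is an independent fair bit. Every machine $t\ne s$ outputs $M_{yt}$.

Machine $s$ counts its training examples with $\zeta=1$. If the count is odd, it outputs $M_{ys}$, and the prediction is correct. If the count is even, it outputs a large positive multiple of $M_{qs}-M_{ys}$, for some $q$ with $M_{qs}\ne M_{ys}$. The prediction is then wrong. With $a=\pi(B_s)/2\le1/2$, we get $\beta_m=2a(1-a)\ge a$. ∎

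For equiprobable classes, take $r$ of order $(\ln k)^{3/2}$. Then $O(\ln^4k)$ columns give $\Delta_m\to0$ as $k\to\infty$ and $m/\ln^2k\to\infty$. By (b), the construction minimizes $\tau$ for its length up to a factor $O(\sqrt{\ln k})$.

By (c), a single column that uses every class rules out any such guarantee under linear decoding. This applies to all binary codes, and to tree codes such as Discriminant ECOC [17]. Their stability has to come from the base learners or the data distribution.

## 5 Conclusion

We proved that a fixed ternary code of small triple density makes the 0–1 loss of ECOC stable for all symmetric base learners, and that the term √(τ log k) is sharp in the worst case. This gives leave-one-out guarantees for OVO with many balanced classes. It also gives a design criterion: separate every pair of classes while covering few triples.

The constant in (11) makes the bound nontrivial only for thousands of classes, and the lower bounds use artificial learners. Small triple density is sufficient for stability, but we have not shown it to be necessary for every code. Up to logarithms, the best stability attainable with $l\le k$ columns, equiprobable classes and large samples lies between $l^{-1/2}$ and $l^{-1/4}$. The exact exponent remains open, as does the case of matrices learned from the training set.
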